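# Finite-sample exact tests of general hypotheses in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The $t$ and $F$ tests have their nominal size at every null point, in every finite sample. We show that this property can be retained in sparse Gaussian linear models with a fixed design and far more variables than observations. For any null hypothesis given by polynomial equations of bounded degree in an $s$-sparse parameter, we construct a p-value that is exactly uniform at every null point. It detects alternatives at $\ell_1$-distance of order $s\sqrt{\log p/n}$ from the complex zeros of one of the equations. In general no test, exact or not, has a better rate. An unknown noise variance costs at most a factor $\sqrt{\log n}$. With known variance, the sparsity level can be tested exactly at the minimax rate $\sqrt{\log p/n}$. For a single coefficient exactness has a price, which we determine: the optimal rate is $\sqrt{s\log p/(n\log n)}$ rather than $n^{-1/2}$. The proofs rest on an elimination lemma, which removes the bias of a debiased estimator for all sparse vectors at once, using a polynomial of degree $O(s\log p)$.

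*Keywords:* high-dimensional inference, similar test, unbiased test, p-values, sparsity testing, minimax separation

# 1 Introduction

Inference in the classical linear model needs no approximation, because the nuisance variables can be projected out. When $p>n$ they span the whole sample space. Sparsity confines the mean to a union of $\binom ps$ subspaces, but does not say which one to project out. Existing tests therefore leave a bias, which is either neglected asymptotically or bounded conservatively.

We consider the model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbb I_n),\qquad \|\beta\|_0\le s, \tag{1.1}$$

where $X\in\mathbb R^{n\times p}$ is fixed or conditioned upon, and the problem

$$H_0:\beta\in\mathcal B_0\quad\text{vs}\quad H_1:\beta\notin\mathcal B_0. \tag{1.2}$$

A possibly randomized p-value $U$ is *exact* if $\mathbb P_\beta(U\le\alpha)=\alpha$ for all $\alpha\in[0,1]$ and all $s$-sparse $\beta\in\mathcal B_0$. It is also *unbiased* if $\mathbb P_\beta(U\le\alpha)\ge\alpha$ for all $\alpha$ and $\beta$.

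Zhu and Bradic (2017) sought tests of (1.2) whose size is correct whatever the shape of $\mathcal B_0$. For $s=o(n^{1/4}/\sqrt{\log p})$, their test has null rejection probability tending to $\alpha$, and is consistent at $\ell_\infty$-distance $\gg n^{-1/4}$. Asymptotic exactness is, however, a weak requirement. Any test whose size tends to zero acquires it when combined with a coin toss. Finite-sample exactness cannot be obtained in this way, since it imposes a linear equation on the test for every null point. We ask whether all these equations can be met when $p\gg n$, and how much power must be given up.

**Example 1.1 (Polynomial constraints).** Linear restrictions of any rank, quadratic forms $\|Q\beta\|_2^2=t$, products $\beta_1\beta_2=0$ and vanishing minors are all given by polynomial equations. These may involve every coordinate and may have singular points. We obtain exact p-values for all such hypotheses at the $\ell_1$-rate $s\sqrt{\log p/n}$ (Theorem 1), and at nearly this rate when $\sigma$ is unknown (Theorem 4).

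**Example 1.2 (The sparsity level).** The leading example of Zhu and Bradic is $\|\beta\|_0\le s_0$. We obtain an exact and unbiased p-value at the $\ell_\infty$-rate $\sqrt{\log p/n}$, for $s$ almost as large as $\sqrt n$. No valid test has a better rate (Theorems 2 and 3).

**Example 1.3 (A single coefficient).** For $\beta_1=0$, asymptotically exact tests attain the rate $n^{-1/2}$. We prove that the optimal rate for exact tests is $\sqrt{s\log p/(n\log n)}$ (Theorems 2 and 3).

## 1.1 Related Work

Debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) gives asymptotic tests for single coefficients. Javanmard and Lee (2020) extend it to general null sets with asymptotic control of the level. Optimal rates among tests that may be conservative are known for signal detection (Ingster et al., 2010), linear functionals (Cai and Guo, 2017; Xie and Huang, 2026) and the sparsity level (Carpentier and Verzelen, 2021) in many regimes. The procedures of Meinshausen (2015) and Wasserman et al. (2020) are valid in finite samples but conservative.

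Exact tests are available when $p<n$ (for example, Lei and Bickel, 2021), for the global null (Guo and Toulis, 2023), and when the law of the design is known (Candès et al., 2018). Selective inference (Lee et al., 2016) is exact for a projection parameter that depends on the selected model. We know of no earlier exact test with a rate guarantee for the composite hypotheses of Examples 1.1–1.3 with a fixed design and $p>n$.

In fixed dimension, Wijsman (1958) and Linnik (1968) built similar tests whose power function, minus $\alpha$, is divisible by a given polynomial. We use this principle. Recent work includes McCormack (2025) on multinomial models, and van Garderen and van Giersbergen (2021) and Miles and Chambaz (2021) on mediation. In (1.1), the obvious polynomial vanishing on the null means has a factor for every support, and gives no useful bound on power. Our main task is to find one of degree $O(s\log p)$ with controlled coefficients.

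Several other devices are borrowed. The pigeonhole argument in Section 2 is familiar from secant varieties (Sidman and Sullivant, 2009), and our circuits are those of a count matroid (Whiteley, 1996). Splitting data by added noise appears in Tian and Taylor (2018), and unbiased estimation by imaginary noise in Stefanski (1989).

## 1.2 Notations and organization of the paper

We fix $\gamma\in(0,1/4)$, a degree $k\ge1$ and a design constant $\Lambda\ge1$. A p-value *detects* $\beta$ if $\mathbb P_\beta(U\le\gamma)\ge1-\gamma$. Positive constants $c,C$ depend only on $\gamma,k,\Lambda$, and on $\epsilon$ in Theorem 2(b). Throughout, $p>n$ and $n$ exceeds such a constant. We put

$$\mu=\Lambda\sqrt{\log p/n},\qquad \eta=\gamma/40.$$

We write $[p]=\{1,\dots,p\}$, $\mathrm i=\sqrt{-1}$, $\|\cdot\|_{\max}$ for the largest absolute entry, and $|\beta|_{(j)}$ for the $j$th largest absolute coordinate.

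Section 2 presents the elimination lemma. Section 3 treats polynomial hypotheses, Section 4 treats Examples 1.2 and 1.3 together with the lower bounds, and Section 5 treats unknown variance. The proofs are in the Supplementary Materials.

# 2 Exact elimination of the bias

**Definition 1.** A real or complex matrix $A$ with $p$ columns is *regular* if there is a matrix $W$ over the same field, with rows $w_1^\top,\dots,w_p^\top$, such that

$$\|WA-\mathbb I_p\|_{\max}\le\mu,\qquad \|W^\top v\|_2\le\Lambda\|v\|_2\ \text{ whenever }\|v\|_0\le\sqrt n.$$

Suppose that, as in Zhu and Bradic (2017), the rows of $X$ are i.i.d., centered and sub-Gaussian, with a covariance $\Sigma$ whose eigenvalues are bounded above and below. If $\log p\le\sqrt n$ and $\Lambda$ is large, then $X/\sqrt n$ is regular with probability tending to one. This follows from Bernstein's inequality and a net argument applied to $W=\Sigma^{-1}X^\top/\sqrt n$. Any feasible $W$ may be used, so $\Sigma$ need not be known.

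A debiased estimator of $h$ has mean $Kh$, where $K=WA$ is entrywise close to the identity but has rank at most $n$. We want to turn an equation for $h$ into an equation for $Kh$. As an illustration, let $h$ be 1-sparse and $u=e^\top h$. The polynomial $u^{r+1}+\sum_jc_jx_j^{r+1}$ vanishes at $x=Kh$ provided

$$e_{j'}^{r+1}+\sum_jc_jK_{jj'}^{r+1}=0\quad\text{for all }j'.$$

Although $K$ is singular, its entrywise power is diagonally dominant once $r\mu$ and $p\mu^{r+1}$ are small. For $s$-sparse $h$, every nonzero product of more than $rs$ coordinates repeats some coordinate more than $r$ times. Lemma 1 builds on this observation.

A *word* is a sequence of at most $k$ letters from $[p]$, possibly empty. For a word $a$, let $h^a$ be the product of the corresponding coordinates of $h$. A *table* $\mathbf a=(a_1,\dots,a_d)$ has one word in each of $d$ rows. Its letters occupy some of the *cells* $\nu\in[d]\times[k]$. Let $N(\mathbf a)$ be the number of occupied cells and $v(\mathbf a)$ the number of distinct letters. The empty table is denoted by $\emptyset$.

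Given a $p$-vector $x^\nu$ for each cell, let $x^{\mathbf a}$ be the product of $x^\nu_j$ over the occupied cells $\nu$, where $j$ is the letter in $\nu$. We use the same notation when all $x^\nu$ equal one vector $x$.

**Lemma 1.** *Let $r,d\ge1$ be integers with $kd\le p$. Put $B=ep^{1/r}$, and let $d_*=r$ if $k=1$ and $d_*=d$ otherwise. For $l\in[d]$, let $E_l(h)=\sum_ae_{l,a}h^a$ be a sum over nonempty words, with real coefficients $|e_{l,a}|\le\lambda^{\mathrm{length}(a)}$. For each cell, let $K^\nu$ be a $p\times p$ matrix over a commutative unital Banach algebra such that*

$$\|K^\nu-\mathbb I_p\|_{\max}\le\bar\mu:=(256B^2k^2dd_*)^{-1}. \tag{2.1}$$

*Then there are coefficients in the algebra, with $c(\emptyset)=1$ and*

$$|c(\mathbf a)|\le(6B^2\lambda)^{N(\mathbf a)}B^{-rv(\mathbf a)}, \tag{2.2}$$

*such that*

$$F(u,x)=\sum_{\mathbf a}c(\mathbf a)\,x^{\mathbf a}\prod_{l:\,a_l\text{ empty}}u_l$$

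*vanishes at $x^\nu=K^\nu h$ for all $u\in\mathbb R^d$ and $h\in\mathbb R^p$ with $\#\{l:u_l=E_l(h)\}>r\|h\|_0$.*

Until Section 5, the algebra is $\mathbb R$ and all $K^\nu$ are equal. The factor $B^{-rv(\mathbf a)}$ in (2.2) pays for the choice of the letters, as the next lemma shows.

**Lemma 2.** *Let $\rho_1,\dots,\rho_p\ge0$ be random variables with*

$$\Big\|\sum_{j\in G}\rho_j\Big\|_{L^N}\le\Gamma\,(r|G|+N)\qquad\text{whenever }1\le|G|\le N\le kd. \tag{2.3}$$

*If (2.2) holds and $68B^2kd\lambda\Gamma\le1$, then $\sum_{\mathbf a\ne\emptyset}|c(\mathbf a)|\,\mathbb E\rho^{\mathbf a}\le68B^2kd\lambda\Gamma$.*

# 3 Exact tests: the case of known variance

For a nonempty set $\mathcal B_0$, define

$$\mathrm{dist}_k(\beta,\mathcal B_0)=\sup_P\ \inf\{\|\beta-z\|_1: z\in\mathbb C^p,\ P(z)=0\},$$

where $P$ ranges over the real polynomials of degree at most $k$ that vanish on $\mathcal B_0$. If $\mathcal B_0$ is defined by such polynomials, this quantity is positive exactly on the alternative. If $\mathcal B_0$ is affine, duality shows that it is the ordinary $\ell_1$-distance.

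## 3.1 Construction of the test statistic

Put $A=X/\sqrt n$ and $\theta=\sqrt{n/5}\,\beta/\sigma$, and rescale $\mathcal B_0$ accordingly. Apply a $5\times5$ orthogonal matrix with constant first column to $Y/\sigma$ and four auxiliary standard normal vectors. This gives independent $y_0,\dots,y_4\sim N(A\theta,\mathbb I_n)$.

**Step 1: Compute an initial estimator.** Let $\hat\theta$ minimize $\|W(y_0-At)\|_\infty$ over $\|t\|_0\le s$.

**Step 2: Select an equation of the null.** Let $R=C_0s\sqrt{\log p}$, with $C_0$ a large constant. Look for a real polynomial $P$ of degree at most $k$ that vanishes on the null set and has no complex zero within $\ell_1$-distance $R$ of $\hat\theta$. The last condition is open in $P$, so we take the first such polynomial in a fixed dense sequence. If there is none, set $T=0$. Otherwise put $E(h)=1-P(\hat\theta+h)/P(\hat\theta)$.

**Step 3: Eliminate the bias.** Apply Lemma 1 with $r=\lceil\log p\rceil$, $d=2sr+1$, $E_l=E$ and $K^\nu=WA$. Put $H(x)=F(\mathbf 1,x)$.

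**Step 4: Form a bounded statistic.** Let $b=40\Lambda\sqrt{\log p}$. For a real polynomial $H$, define

$$T_H(y)=\mathbb E_{\zeta,\zeta'}\Big[\mathbf 1\{\|W(y+\zeta)\|_\infty\le b\}\;H\big(W(y-\zeta+\mathrm i\sqrt2\,\zeta')\big)\Big], \tag{3.1}$$

where $\zeta,\zeta'$ are independent $N(0,\mathbb I_n)$. By the symmetry of $\zeta'$, this is real. Set

$$T=T_H(y_1-A\hat\theta)\,T_H(y_2-A\hat\theta).$$

The averaging in (3.1) makes the statistic bounded while preserving the factor $H$ in its mean. We write $T_1$ for (3.1) with $H\equiv1$.

**Lemma 3.** *If $y\sim N(m,\mathbb I_n)$, then $\mathbb ET_H(y)=H(Wm)\,\mathbb ET_1(y)$. If $H=\sum_{\mathbf a}H_{\mathbf a}x^{\mathbf a}$, then for every $y$,*

$$|T_H(y)-H(0)T_1(y)|\le\sum_{\mathbf a\ne\emptyset}|H_{\mathbf a}|\,\mathbb E\rho^{\mathbf a},\qquad \rho_j=b+2|w_j^\top\zeta|+2|w_j^\top\zeta'|.$$

*For $kd\le\sqrt n$, these variables satisfy (2.3) with $\Gamma=b/r+4\Lambda/\sqrt r$.*

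## 3.2 Construction of the p-value

Suppose that $-\gamma/2\le T\le1+\gamma/2$. Then

$$\psi(\alpha)=\alpha+T\min\Big\{\frac{2\alpha}{\gamma},\ \frac{1-\alpha}{1+\gamma/2}\Big\}$$

is a continuous distribution function on $[0,1]$. Draw $U$ from it, so that $\mathbb P(U\le\alpha)=\mathbb E\psi(\alpha)$. It follows that:

- $U$ is exact if $\mathbb ET=0$ under the null;
- $U$ is also unbiased if $\mathbb ET\ge0$ everywhere;
- $U$ detects every $\beta$ at which $\mathbb ET\ge1-\gamma/2$.

## 3.3 Theoretical properties

**Theorem 1.** *Let $\sigma$ be known and $X/\sqrt n$ regular. Suppose that $s^4\log^5p\le cn$, or that $k=1$ and $s^2\log^5p\le cn$. For every nonempty $\mathcal B_0$, the p-value above is exact and unbiased, and it detects every $s$-sparse $\beta$ with*

$$\mathrm{dist}_k(\beta,\mathcal B_0)\ge C\sigma s\sqrt{\log p/n}.$$

The constants do not depend on the number of equations, their coefficients, their singularities or the magnitude of $\beta$. If we return a uniform random number whenever the design is not regular, exactness holds for every $X$. It then holds for every random design independent of $\varepsilon$.

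For example, let $\delta=C\sigma s\sqrt{\log p/n}$. The test of $\|Q\beta\|_2^2=t$ detects $\beta$ whenever

$$\big|\|Q\beta\|_2^2-t\big|>2\delta\|Q^\top Q\beta\|_\infty+\delta^2\|Q^\top Q\|_{\max}.$$

*Remark 1.* Equations cannot be replaced by inequalities. Power functions are analytic. Hence, if $\mathcal B_0$ has interior points in every $s$-dimensional coordinate subspace, an exact test has power $\alpha$ at every $s$-sparse vector. This applies to the beta-min hypothesis and to solid ellipsoids, for which only approximate exactness is compatible with power.

# 4 Applications to the sparsity level and to a single coefficient

When the equations involve only coordinates selected by the initial estimator, Lemma 1 can be applied to the small bias terms alone. The rate is then determined by the number of rows assigned to each tested coordinate. For the sparsity level, $r$ rows per coordinate suffice, since the null allows an extra nuisance coordinate only when another tested coordinate vanishes. For a single coefficient we use $sr+1$ rows.

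**Theorem 2.** *Let $\sigma$ be known and $X/\sqrt n$ regular.*

*(a) Let $0\le s_0<s$ and $s^2\log^5p\le cn$. There is an exact and unbiased p-value for $\|\beta\|_0\le s_0$ that detects every $s$-sparse $\beta$ with $|\beta|_{(s_0+1)}\ge C\sigma\sqrt{\log p/n}$.*

*(b) Let $s^2\log^5p\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. There is an exact and unbiased p-value for $\beta_1=0$ that detects every $s$-sparse $\beta$ with*

$$|\beta_1|\ge C\sigma\sqrt{\frac{s\log p}{n\log n}}.$$

The next result shows that the three rates obtained so far are optimal.

**Theorem 3.** *(a) Let $D=s\lfloor\log(p-1)/\log n\rfloor$. For Lebesgue-almost every $X$ the following holds. A test that rejects with probability $\alpha$ at all $s$-sparse vectors with $\beta_1=0$ rejects with probability at most $\alpha+4^{-D}$ whenever $\|X\beta\|_2^2\le\sigma^2D/44$.*

*(b) Let $\|X^\top X/n-\mathbb I_p\|_{\max}\le\mu$ and $s^4\log^5p\le n$. No valid p-value for $\sum_j\beta_j=0$, exact or conservative, detects all $s$-sparse vectors at $\ell_1$-distance at least $\frac12\sigma s\sqrt{\log p/n}$ from the null. For $s_0<s$, no valid p-value for $\|\beta\|_0\le s_0$ detects all $s$-sparse vectors with $|\beta|_{(s_0+1)}\ge\frac12\sigma\sqrt{\log p/n}$.*

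Applied to vectors supported on the first coordinate, part (a) matches Theorem 2(b) whenever the first column of $X$ has norm $O(\sqrt n)$. Part (b) is a standard second-moment bound, as in Ingster et al. (2010), and is included for completeness.

# 5 Exact tests: the case of unknown variance

Section 3 uses $\sigma$ both to split the data and to form (3.1). When $p>n$ there are in general no residual degrees of freedom, and substituting an estimate would destroy exactness. We instead let individual residuals play the role of pure noise. Their means are linear in the parameter with small coefficients, so Lemma 1 can eliminate them together with the bias.

Let $X^{(0)},X^{(1)},X^{(2)}$ be the first three blocks of $n_1=\lfloor n/4\rfloor$ rows of $X$.

**Assumption 1.** *The matrices $X^{(0)}/\sqrt n$ and $(X^{(1)}+\mathrm iX^{(2)})/\sqrt n$ are regular, and $\|X\|_{\max}\le\Lambda\sqrt{\log p}$.*

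This also holds with probability tending to one for the random designs of Section 2. One takes $W$ proportional to $\Sigma^{-1}$ times the conjugate transpose of the matrix in question.

**Theorem 4.** *Let Assumption 1 hold. Suppose that $s^5\log^8p\le cn$, or that $k=1$ and $s^3\log^8p\le cn$. For every nonempty $\mathcal B_0$ there is a p-value, not depending on $\sigma$, that is exact for every $\sigma>0$. It detects every $s$-sparse $\beta$ with*

$$\mathrm{dist}_k(\beta,\mathcal B_0)\ge C\sigma s\sqrt{\log p\,\log n/n}.$$

# 6 Conclusion and discussion

Sparsity can replace the condition $p<n$ as a basis for exact inference. For polynomial hypotheses in the worst case, and for the sparsity level, exactness leaves the optimal rate unchanged. For a single coefficient it costs a factor of order $\sqrt{s\log p/\log n}$.

These results describe what is statistically possible. The tests are randomized, assume Gaussian errors and use an upper bound on the sparsity. We give no polynomial-time algorithm for them. It remains open whether the ranges of $s$ can be extended towards $n/\log p$, and whether the rates of Theorem 2 hold with unknown variance.

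# Supplementary Materials

## A Proof of results in Section 2

**Proof of Lemma 1.** By rescaling $h$ and $x$, assume $\lambda=1$. Let $|\mathbf a|$ be the number of nonempty words of $\mathbf a$. A *subtable* is obtained by erasing words, and $\mathbf a-S$ is the subtable with the rows in $S$ erased. Call a table *heavy* if it has a subtable $\mathbf a'$ with $|\mathbf a'|>rv(\mathbf a')$, and *light* otherwise. A *circuit* is a heavy table all of whose proper subtables are light.

**Step 1: Reduction to linear equations.** Define a matrix $M_l$, indexed by words, as follows. Let $M_l(\emptyset,\emptyset)=1$ and $M_l(\emptyset,b)=e_{l,b}$. For words $a,b$ of the same positive length, let $M_l(a,b)=\prod_tK^{(l,t)}_{a(t),b(t)}$, where $a(t)$ is the $t$th letter of $a$. All other entries are zero.

Put $D_l=M_l-\mathbb I$. For $S\subseteq[d]$, let $M_S$ and $D_S$ be the tensor products of these matrices over $l\in S$, with identities in the other rows. Write $M=M_{[d]}$ and regard $c$ as a row vector. At $x^\nu=K^\nu h$,

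$$F(u,x)=\sum_{\mathbf b}(cM)(\mathbf b)\,h^{\mathbf b}\prod_{l:\,b_l\text{ empty}}\big(u_l-E_l(h)\big).$$

A nonzero term uses only letters in the support of $h$, and has a nonempty word in every row with $u_l=E_l(h)$. Under the hypothesis of the lemma, its table is therefore heavy. So it suffices to make $cM$ vanish on heavy tables.

**Step 2: An auxiliary system.** Fix a heavy table $\mathbf b$, and let $O$ be its set of nonempty rows. For $L\subseteq O$, let $\chi(L)$ be the indicator that the subtable on $L$ is heavy. Write $\chi(L)=\sum_{L'\subseteq L}\mathfrak m(L')$ by Möbius inversion. Then $\mathfrak m(L)=0$ unless $\chi(L)=1$. For $S\subseteq O$, put

$$\nabla_S=\sum_{S'\subseteq S}(-1)^{|S'|}\chi(O\setminus S')=\sum_{S\subseteq L\subseteq O}\mathfrak m(L).$$

Since $M_L=\sum_{S\subseteq L}D_S$, we may define

$$(\Pi c)(\mathbf b)=\sum_{S\subseteq O}\nabla_S\,(cD_S)(\mathbf b)=\sum_{L\subseteq O}\mathfrak m(L)\,(cM_L)(\mathbf b). \tag{A.1}$$

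We shall solve $\Pi c=0$.

Call a nonempty $S\subseteq O$ *admissible* if $\mathbf b-S$ is light and every row of $S$ belongs to a circuit in $\mathbf b$. If either condition fails, the terms of $\nabla_S$ cancel. Also $\nabla_\emptyset=1$ and $|\nabla_S|\le2^{|S|}$.

Let $G(S)$ be the set of letters occurring in $\mathbf b$ but not in $\mathbf b-S$. Every word of $\mathbf b$ containing such a letter lies in $S$. We claim that, for admissible $S$,

$$\text{at least }r|G(S)|\text{ words of }\mathbf b\text{ contain a letter of }G(S). \tag{A.2}$$

Indeed, a circuit with $v$ letters has more than $rv$ words. Erasing those that meet a nonempty set $G$ of its letters leaves a light table, with at most $r(v-|G|)$ words. Hence more than $r|G|$ of its words meet $G$. Now list the circuits of $\mathbf b$, and assign each letter of $G(S)$ to the first circuit containing it. A word containing a letter assigned to a circuit belongs to no earlier circuit. The counts therefore add, which proves (A.2).

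**Step 3: Solving the system.** Define the weight

$$\varpi(\mathbf a)=(4B)^{|\mathbf a|}(Bd_*)^{|\mathbf a|-rv(\mathbf a)}.$$

Adding a word multiplies it by $\kappa=4B^2d_*$, and by a further factor $(Bd_*)^{-r}\le1/p$ for each new letter. For arrays $c'$ supported on heavy tables, let $\|c'\|=\max|c'|/\varpi$ and write $\Pi c'=c'+\mathcal Rc'$.

Fix an admissible $S$. The tables contributing to $(c'D_S)(\mathbf b)$ arise from $\mathbf b-S$ as follows. Each row $l\in S$ is either left empty, with a factor $|e_{l,b_l}|\le1$, or filled with a word $a$ of the same length as $b_l$, with a factor

$$|D_l(a,b_l)|\le\prod_t\big(\mathbf 1\{a(t)=b_l(t)\}+\bar\mu\big)-\mathbf 1\{a=b_l\}.$$

Expand this product and fill the cells one at a time. The weighted sum over a free letter is at most $kd+p\cdot p^{-1}\le2kd$. Thus a filled row contributes at most

$$\kappa\big[(1+2kd\bar\mu)^k-1\big]\le4\kappa k^2d\bar\mu=1/16.$$

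At least one row must be filled, because $\mathbf b-S$ is light. As $(1+1/16)^{|S|}-1\le2^{|S|}/16$, we obtain

$$|(\mathcal Rc')(\mathbf b)|\le\frac{\|c'\|}{16}\,\Xi,\qquad \Xi=\sum_{S\text{ admissible}}4^{|S|}\varpi(\mathbf b-S). \tag{A.3}$$

We bound $\Xi$ in two ways. A light table has weight at most $(4B)^{|\mathbf a|}$, so

$$\Xi\le(4B+4)^{|\mathbf b|}. \tag{A.4}$$

We also claim that

$$\frac{\Xi}{\varpi(\mathbf b)}=\sum_{S\text{ admissible}}(B^2d_*)^{-|S|}(Bd_*)^{r|G(S)|}\le e^2. \tag{A.5}$$

Suppose first that $k\ge2$, so $d_*=d$. By (A.2), the admissible sets with $G(S)=G$ all contain a fixed set of at least $r|G|$ rows. Together they contribute at most $B^{-r|G|}(1+1/d)^d$. Summing over subsets $G$ of the at most $kd$ letters of $\mathbf b$ gives at most $e(1+B^{-r})^{kd}\le e^2$.

Suppose next that $k=1$, so $d_*=r$. A circuit now consists of $r+1$ copies of one letter. An admissible set erases only letters of multiplicity $m>r$, and leaves at most $r$ copies of each. The sum factorizes over these letters. For $q\ge m-r$ we have $\binom mq\le\binom{q+r}q\le(2r)^q$, so each factor is at most

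$$\sum_{q\ge1}(2/B^2)^q+(B^2r)^{-m}(Br)^r<1.$$

This proves (A.5), and hence $\|\mathcal R\|\le1/2$.

Let $\delta_\emptyset$ be the indicator of the empty table and $c_0=\Pi\delta_\emptyset$. Only $S=O$ contributes to $c_0(\mathbf b)$. So $|c_0(\mathbf b)|\le2^{|\mathbf b|}$, and by (A.2) it vanishes unless $|\mathbf b|\ge rv(\mathbf b)$. Thus $\|c_0\|\le1$. Put

$$c'=-\sum_{q\ge0}(-\mathcal R)^qc_0,\qquad c=\delta_\emptyset+c'.$$

Then $\Pi c=0$ and $\|c'\|\le2$.

Consider a heavy $\mathbf b$, so that $|\mathbf b|\ge2$. If $|\mathbf b|\ge rv(\mathbf b)$, then $c'=-c_0-\mathcal Rc'$, (A.3) and (A.4) give $|c(\mathbf b)|\le(6B)^{|\mathbf b|}$. Otherwise,

$$|c(\mathbf b)|\le2\varpi(\mathbf b)\le2(4B)^{|\mathbf b|}B^{|\mathbf b|-rv(\mathbf b)}.$$

In both cases $|c(\mathbf b)|\le(6B^2)^{|\mathbf b|}B^{-rv(\mathbf b)}$, which implies (2.2).

**Step 4: The solution satisfies the equations of Step 1.** First let the matrices $K^\nu$ be real and close enough to $\mathbb I_p$ to be invertible. Then each $M_l$ is invertible, and $cM_L=(cM)M_{[d]\setminus L}^{-1}$ for every array $c$. So $(cM_L)(\mathbf b)$ is a linear combination of values of $cM$ at tables that agree with $\mathbf b$ on $L$. If $\mathfrak m(L)\ne0$, all these tables are heavy.

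By (A.1), therefore, $\Pi c=\Psi\big((cM)|_{\rm heavy}\big)$ for a square matrix $\Psi$ indexed by heavy tables. Step 3 shows that $\Pi$ is onto. Hence $\Psi$ is invertible, and our solution satisfies $(cM)|_{\rm heavy}=0$.

Finally, the Neumann series expresses each $(cM)(\mathbf b)$ as a power series in the entries of the matrices $K^\nu-\mathbb I_p$. The estimates in Step 3 bound the sum of the absolute values of its terms under (2.1). For heavy $\mathbf b$ the series vanishes near the origin of the real parameter space, so all its coefficients are zero. It therefore vanishes under (2.1) in every commutative Banach algebra. □

**Proof of Lemma 2.** There are at most $(ekd/N)^N$ ways to choose $N$ occupied cells. For each choice, the sum of $\rho^{\mathbf a}$ over tables with letter set $G$ is at most $(\sum_{j\in G}\rho_j)^N$. Moreover,

$$\sum_{v=1}^N\binom pvB^{-rv}(rv+N)^N\le\sum_{v\ge1}\frac{e^{-rv}(rv+N)^N}{v!}\le2N^N.$$

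The sum in the lemma is thus at most $2\sum_{N\ge1}(17B^2kd\lambda\Gamma)^N\le68B^2kd\lambda\Gamma$. □

## B Proof of results in Section 3

**Proof of Lemma 3.** The vectors $y+\zeta$ and $y-\zeta$ are independent $N(m,2\mathbb I_n)$. The law of $y-\zeta-m+\mathrm i\sqrt2\zeta'$ is invariant under multiplication by complex numbers of modulus one. All nonconstant monomials in this vector therefore have mean zero, which gives the first claim.

On the event in (3.1), $|w_j^\top(y-\zeta+\mathrm i\sqrt2\zeta')|\le\rho_j$. This gives the second claim.

Lastly, $\sum_{j\in G}|w_j^\top\zeta|$ is the maximum of $2^{|G|}$ centered Gaussian variables of variance at most $\Lambda^2|G|$. For $|G|\le N$, its $L^N$-norm is at most $2\Lambda\sqrt{|G|N}\le\Lambda(r|G|+N)/\sqrt r$. □

**Proof of Theorem 1.** Let $h=\theta-\hat\theta$, which is $2s$-sparse. The event

$$\mathcal A=\{\|W(y_0-A\theta)\|_\infty\le2\Lambda\sqrt{\log p}\}$$

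has probability at least $1-2/p$. Since $2s\mu\le1/2$, we have $\|h\|_\infty\le2\|WAh\|_\infty$. By the definition of $\hat\theta$, on $\mathcal A$,

$$\|WAh\|_\infty\le4\Lambda\sqrt{\log p},\qquad\|h\|_\infty\le8\Lambda\sqrt{\log p},\qquad\|h\|_1\le16\Lambda s\sqrt{\log p}. \tag{B.1}$$

*Boundedness.* Condition on $y_0$ and suppose that Step 2 finds a polynomial. For $\|g\|_1\le1$, all roots of $t\mapsto1-E(tg)$ have modulus at least $R$. So the part of $E$ of degree $q$ is at most $\binom kqR^{-q}$ on the unit $\ell_1$-ball. By polarization, its symmetric coefficients are at most $(q^q/q!)\binom kqR^{-q}\le(ek/R)^q$.

We may thus take $\lambda=ek/R$. Here $B\le e^2$ and $d\le Cs\log p$, so the hypothesis on $s$ gives (2.1) and $kd\le\sqrt n$. Also $d\Gamma\le Cs\sqrt{\log p}$. For large $C_0$, Lemmas 2 and 3 give $\|T_H-T_1\|_\infty\le\eta$. As $0\le T_1\le1$, it follows that $-\gamma/2\le T\le1+\gamma/2$.

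*Exactness and unbiasedness.* By Lemma 3, either $T=0$ or

$$\mathbb E(T\mid y_0)=\big[H(WAh)\,\mathbb E\{T_1(y_1-A\hat\theta)\mid y_0\}\big]^2\ge0.$$

Under the null, $E(h)=1$ and $d>r\|h\|_0$, so $H(WAh)=0$ by Lemma 1. This holds whether or not $\mathcal A$ occurs.

*Power.* Suppose that the rescaled distance exceeds $R+16\Lambda s\sqrt{\log p}$. On $\mathcal A$, Step 2 then succeeds, and $\mathbb E\{T_1(y_1-A\hat\theta)\mid y_0\}\ge1-2/p$ by (B.1). Hence $\mathbb ET\ge(1-2/p)(1-2/p-\eta)^2\ge1-\gamma/2$. Section 3.2 completes the proof. □

## C Proof of results in Section 4

Let $Z\sim N(0,1)$, with density $\varphi$.

**Lemma 4.** *Let $m\ge1$ be an integer, $t_0>0$ and $\eta_0\ge2\cdot3^me^{-t_0^2/4}$. There are functions $f_0,\dots,f_m$ with $|f_0(t)-\mathbf 1\{|t|>t_0\}|\le\eta_0$, $\|f_q\|_\infty\le(1+\eta_0)2^q$ and*

$$\mathbb Ef_q(u+Z)=u^{m-q}\,\mathbb Ef_m(u+Z)\qquad(u\in\mathbb R).$$

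*Proof.* For polynomials $g$ of degree less than $m$, Gaussian hypercontractivity gives $\|g(Z)\|_{L^4}\le3^{m/2}\|g(Z)\|_{L^2}$. By Hölder's inequality, $\|g(Z)\|_{L^2}\le3^m\|g(Z)\|_{L^1}$. Hence

$$|\mathbb Eg(Z)\mathbf 1\{|Z|>t_0\}|\le\eta_0\,\mathbb E|g(Z)|.$$

By the Hahn–Banach theorem, this functional is represented by a function bounded by $\eta_0$. Subtracting it from the indicator gives $f_0$, which is orthogonal to all such $g$.

For $q<m$, solve Stein's equation by putting $f_{q+1}(t)=\varphi(t)^{-1}\int_t^\infty f_q\varphi$. If $\int f_q\varphi=0$, the bound on Mills' ratio gives $\|f_{q+1}\|_\infty\le\sqrt{\pi/2}\,\|f_q\|_\infty$. Integration by parts then gives $\int g'f_{q+1}\varphi=\int gf_q\varphi$. By induction, $f_q$ is orthogonal to the polynomials of degree less than $m-q$. Taking $g(t)=e^{ut-u^2/2}$ gives the stated identity. □

**Proof of Theorem 2.** Use $y_0,\dots,y_4$ and $\hat\theta$ from Section 3.1, and condition on $y_0$.

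- In case (a), let $J$ index $s_0+1$ largest values of $|\hat\theta_j|$, and let $m=r=\lceil\log p\rceil$.
- In case (b), let $J=\{1\}$, $r=\lceil8\log p/(\epsilon\log n)\rceil$ and $m=sr+1$.

Put $S=J\cup\mathrm{supp}(\hat\theta)$ and $d=m|J|\le2sr$. Let $h$ be $\theta$ with its coordinates in $S$ set to zero.

**Step 1: Removing the selected columns.** With $K_0=WA$, define $\tilde W$ by its blocks of rows

$$\tilde W_S=(K_0)_{SS}^{-1}W_S,\qquad\tilde W_{S^c}=W_{S^c}-(K_0)_{S^cS}\tilde W_S.$$

Since $|S|\mu\le1/2$, the inverse has norm at most 2 on both $\ell_2$ and $\ell_\infty$. Hence $\tilde WA=\mathbb I_p+\Delta$, where $\|\Delta\|_{\max}\le2\mu$ and the columns of $\Delta$ in $S$ vanish. Also $|S|+d\le\sqrt n$ and $\mu\sqrt{|S|d}\le1$. So $\|\tilde W^\top v\|_2\le\tilde\Lambda\|v\|_2$ for $d$-sparse $v$, with $\tilde\Lambda=5\Lambda$.

Let $V$ and $\Delta'$ be $\tilde W$ and $\Delta$ with the rows in $S$ set to zero, and put $K=\mathbb I_p+\Delta'$. Then

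$$VA\theta=Kh,\qquad u_j:=(\tilde WA\theta)_j=\theta_j+(\Delta h)_j\quad(j\in J).$$

**Step 2: Elimination.** Apply Lemma 1 with $k=1$, $K^\nu=K$ and $\lambda=2\mu$. Assign $m$ rows to each $j\in J$, and use $E_l(h)=(\Delta h)_j$ and the value $u_j$ in those rows. Condition (2.1) follows from the hypotheses, because $B\le e^2$ in case (a) and $B\le en^{\epsilon/8}$ in case (b).

Under the null in (a), let $q\ge1$ be the number of $j\in J$ with $\theta_j=0$. Then $\|h\|_0\le q-1$, while $qr$ rows satisfy $u_l=E_l(h)$. Under the null in (b), all $sr+1$ rows do, and $\|h\|_0\le s$. In both cases $F(u,Kh)=0$.

**Step 3: The statistic.** Add independent Gaussian noise with covariance $\tilde\Lambda^2\mathbb I-\tilde W_J\tilde W_J^\top$ to $\tilde W_Jy_1$, and divide by $\tilde\Lambda$. This gives independent variables $Z_j\sim N(u_j/\tilde\Lambda,1)$. Apply Lemma 4 with $\eta_0=\eta/(2|J|)$ and $t_0=C\sqrt m$, which is possible because $\log|J|\le m$. Let $q_j(\mathbf a)$ count the nonempty rows assigned to $j$, and put

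$$H(x)=\sum_{\mathbf a}c(\mathbf a)(x/\tilde\Lambda)^{\mathbf a}\prod_{j\in J}f_{q_j(\mathbf a)}(Z_j).$$

By Lemma 4, $\mathbb EH(x)=\tilde\Lambda^{-d}F(u,x)\prod_j\mathbb Ef_m(Z_j)$. Let $T'=T_H(y_2)$, with $V$ in place of $W$ in (3.1). By Lemma 3, $\mathbb E(T'\mid y_0)=0$ under the null.

The coefficients of $H$ are at most $2\cdot2^{N(\mathbf a)}|c(\mathbf a)|$, and $B^2d\lambda\Gamma\le CB^2s\log p/\sqrt n\to0$. Lemmas 2 and 3, with $2\lambda$ and $\tilde\Lambda$ in place of $\lambda$ and $\Lambda$, therefore give

$$\Big|T'-T_1(y_2)\prod_{j\in J}\mathbf 1\{|Z_j|>t_0\}\Big|\le2\eta.$$

Form $T''$ in the same way from $y_3,y_4$ and fresh noise, and set $T=T'T''$. This statistic has the range required in Section 3.2. Its conditional mean is a square, and is zero under the null.

**Step 4: Power.** On $\mathcal A$, the bounds (B.1) for $\theta-\hat\theta$ give $\|Kh\|_\infty\le16\Lambda\sqrt{\log p}$ and $|u_j-\theta_j|\le1$. In case (a) they also give

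$$\min_{j\in J}|\theta_j|\ge|\theta|_{(s_0+1)}-16\Lambda\sqrt{\log p}.$$

In both cases, the assumed separation makes $\min_J|u_j|$ a sufficiently large multiple of $\sqrt m$. Gaussian tail bounds then give $\mathbb E(T'\mid y_0)\ge1-3\eta$ on $\mathcal A$. Hence $\mathbb ET\ge1-\gamma/2$. □

**Proof of Theorem 3.** Take $\sigma=1$.

(a) Let $\pi(m)+\alpha$ be the rejection probability when $Y\sim N(m,\mathbb I_n)$. The Hermite expansion of the likelihood ratio gives $\pi=\sum_q\pi_q$, where $\pi_q$ is a homogeneous polynomial of degree $q$ and $|\pi_q(m)|\le\|m\|_2^q/\sqrt{q!}$. Each $\pi_q$ vanishes on the span of any $s$ columns among $X_2,\dots,X_p$.

Let $r_0=D/s$. For $t\le r_0$, the symmetric tensors of order $t$ form a space of dimension at most $n^t\le p-1$, which is spanned by tensor powers. So for almost every $X$ it is spanned by $X_2^{\otimes t},\dots,X_p^{\otimes t}$.

For $q\le D$, write $q=t_1+\dots+t_s$ with $0\le t_l\le r_0$. The symmetric multilinear form of $\pi_q$ vanishes at $X_{j_1}^{\otimes t_1}\otimes\dots\otimes X_{j_s}^{\otimes t_s}$ for all $j_1,\dots,j_s\ge2$. By linearity it vanishes at $m^{\otimes q}$ for every $m$. Thus, for $\|m\|_2^2\le D/44$,

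$$|\pi(m)|\le\sum_{q>D}\big(e\|m\|_2^2/q\big)^{q/2}\le4^{-D}.$$

(b) Let $a^2=\frac14\log p$. Let $\beta$ have entries $a/\sqrt n$ on a uniformly random set $S$ of size $s$, and let $S'$ be an independent copy of $S$. The likelihood ratio of this mixture against $\beta=0$ has second moment at most

$$e^{s^2a^2\mu}\,\mathbb Ee^{a^2|S\cap S'|}\le\exp\big(s^2a^2\mu+s^2p^{-3/4}\big)\to1.$$

The total variation distance therefore tends to zero, which proves the first claim. For the second, fix $s_0$ entries equal to $a/\sqrt n$ under both hypotheses. Apply the same bound to one further entry, placed uniformly among the other $p-s_0$ positions. □

## D Proof of results in Section 5

We identify $\mathbb C$ with $\mathbb R^2$ and use the characters $\exp(\mathrm i\operatorname{Re}\bar\xi^\top y)$. The operator $\partial/\partial\bar y_j$ then has symbol $\mathrm i\xi_j/2$. The *spectrum* of a tempered distribution is the support of its Fourier transform. A *standard* complex vector has independent $N(0,1)$ real and imaginary parts.

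Let $r=\lceil\log p\rceil$ and $d=2sr+1$. Let $W$ be associated with $A=(X^{(1)}+\mathrm iX^{(2)})/\sqrt n$ as in Definition 1. We first construct two cutoffs with restricted spectra.

**Lemma 5.** *There is a random vector $\zeta\in\mathbb C^{n_1}$, with a density, whose characteristic function is supported in $\{\|W\xi\|_\infty\le\Upsilon\}$, where $\Upsilon=C\sqrt{d\log p}$. For every real linear functional $\ell$ of norm one and every integer $1\le q\le kd$, it satisfies $\|\ell(\zeta)\|_{L^{2q}}\le C\sqrt q$.*

*Proof.* Choose a smooth $\chi_1:\mathbb R\to[0,1]$ that equals one on $[-\Upsilon/8,\Upsilon/8]$, vanishes outside $[-\Upsilon/4,\Upsilon/4]$, and satisfies $|\chi_1^{(q)}|\le(kd)^q$ for $q\le kd$. It is obtained by convolving an indicator with $kd$ uniform densities and a mollifier. Put

$$\chi(\xi)=\prod_j\chi_1(\operatorname{Re}w_j^\top\xi)\,\chi_1(\operatorname{Im}w_j^\top\xi).$$

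Let $\phi_0^2$ be the standard Gaussian density and $\phi=\chi\phi_0$. Give $\zeta$ a density proportional to $|\hat\phi|^2$. Its characteristic function is the normalized autocorrelation of $\phi$, and so has the required support. By Plancherel's theorem, $\mathbb E\ell(\zeta)^{2q}=\|\partial_\ell^q\phi\|_2^2/\|\phi\|_2^2$, where $\partial_\ell$ is the corresponding directional derivative.

The ratio $\partial_\ell^q\phi_0/\phi_0$ is a rescaled Hermite polynomial, with Gaussian $L^4$-norm at most $(C\sqrt q)^q$. For $1\le t\le q$ we have $|\partial_\ell^t\chi|\le(2p\Lambda kd)^t$. Moreover, $\chi$ is locally equal to one outside a set of Gaussian measure $\delta\le4p\exp(-\Upsilon^2/(128\Lambda^2))$. Leibniz's rule and Hölder's inequality give

$$\|\partial_\ell^q\phi\|_2\le(C\sqrt q)^q\big[1+(1+2p\Lambda kd)^q\delta^{1/4}\big].$$

If the constant in $\Upsilon$ is large, the bracket is at most 2 and $\|\phi\|_2^2\ge1-\delta\ge1/2$. □

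**Lemma 6.** *For $\tau>0$ there is a real function $g_0$ on $\mathbb C$, with spectrum in $\{|\xi|\ge c/\tau\}$, such that $g_0(\omega)=1$ for $|\omega|\le\tau$ and $|g_0|\le\eta$ elsewhere. On distributions with spectrum in that set, $\bar\partial=\partial/\partial\bar\omega$ is inverted by convolution with a kernel of $L^1$-norm at most $C\tau$. The function $\tilde g_0=\omega\,\bar\partial^{-1}g_0$ is bounded by $C\tau^2$.*

*Proof.* By scaling, assume $\tau=1$. Let $\kappa$ be a real Schwartz function with $\hat\kappa=1$ on the unit disc, and put $\kappa_t(\omega)=t^2\kappa(t\omega)$. For a small constant $t$, convolution with $\kappa_t$ has norm at most $\eta/2$ from bounded functions on the unit disc to $L^\infty(\mathbb C)$. So there is an $f$ supported on the disc, with $|f|\le2$, such that $f-\kappa_t*f=1$ there. The function $g_0=f-\kappa_t*f$ has the required values, decreases rapidly, and has spectrum in $\{|\xi|\ge t\}$.

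Let $\hat\kappa'$ be smooth, equal to one near zero and supported in $\{|\xi|\le t/2\}$. The kernel $(\pi\omega)^{-1}-\kappa'*(\pi\omega)^{-1}$ is locally integrable and has Fourier transform $2(1-\hat\kappa')/(\mathrm i\xi)$. This transform is smooth, and its derivatives of order at least two are integrable. Hence the kernel decreases rapidly. The remaining claims follow. □

**Proof of Theorem 4.**

**Step 1: Initial estimators.** Compute $\hat\beta$ from block 0 as in Step 1 of Section 3.1. This minimization does not involve $\sigma$. Put

$$\hat\sigma=2\|Y^{(0)}-X^{(0)}\hat\beta\|_2/\sqrt{n_1},\qquad h=\sqrt n(\beta-\hat\beta)/\hat\sigma,\qquad\varsigma=\sigma/\hat\sigma.$$

Almost surely $\hat\sigma>0$. The argument for (B.1) shows that $\|X\|_{\max}\|\hat\beta-\beta\|_1=o(\sigma)$ with probability tending to one. Together with chi-square concentration, it gives an event $\mathcal A'$ of probability at least $1-\eta$ on which $\sigma\le\hat\sigma\le3\sigma$ and $\|h\|_\infty\le8\Lambda\sqrt{\log p}$.

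Condition on block 0, and let $\tau=3\sqrt{\log n}$. Select $P$ and define $E$ as in Step 2 of Section 3.1, in the units $\sqrt n\beta/\hat\sigma$ and with $R=C_0\tau s\sqrt{\log p}$. If there is no such $P$, set $T=0$. Otherwise $\lambda=ek/R$ is admissible in Lemma 1, as before.

Pair the residuals $(Y-X\hat\beta)/\hat\sigma$ of blocks 1 and 2 into a complex vector $y$. Pair $2kd$ further residuals into a complex vector $\omega$, indexed by the cells. Then

$$(y,\omega)=(Ah,A'h)+\varsigma\cdot(\text{standard complex vector}),\qquad\|A'\|_{\max}\le2\mu.$$

**Step 2: Operators that commute with Gaussian smoothing.** Let $\mathcal T$ be the space of tempered distributions in $(y,\omega)$ with spectrum in

$$\{(\xi,\xi'):\ \|W\xi\|_\infty\le\Upsilon,\ \min_\nu|\xi'_\nu|\ge c/\tau\}.$$

Put $\mathsf D_j=w_j^\top\partial/\partial\bar y$ and $\mathsf D'_\nu=\partial/\partial\bar\omega_\nu$. These operators, and multiplication by the complex coordinates of $y$ and $\omega$, preserve $\mathcal T$. They all commute, because the coordinates are holomorphic. By Lemma 6, each $\mathsf D'_\nu$ is invertible on $\mathcal T$, and its inverse commutes with them as well. Define

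$$\Theta_{\nu j}=\mathsf D_j(\mathsf D'_\nu)^{-1},\qquad L^\nu_j=w_j^\top y-\omega_\nu\Theta_{\nu j}.$$

Let $\mathsf P_\varsigma$ denote convolution with the law of the noise. Gaussian integration by parts gives the operator identities

$$\mathsf P_\varsigma\,(w_j^\top y)=(w_j^\top y+2\varsigma^2\mathsf D_j)\mathsf P_\varsigma,\qquad\mathsf P_\varsigma\,\omega_\nu=(\omega_\nu+2\varsigma^2\mathsf D'_\nu)\mathsf P_\varsigma.$$

The terms in $\varsigma^2$ cancel in $L_j^\nu$. Therefore

$$\mathsf P_\varsigma L_j^\nu=L_j^\nu\mathsf P_\varsigma\qquad\text{for every }\varsigma>0. \tag{D.1}$$

Consider the Banach space $\mathcal T\cap L^\infty$. Bernstein's inequality for band-limited functions gives $\|\mathsf D_j\|\le\Upsilon$ on this space. So $\|\Theta_{\nu j}\|\le C\tau\Upsilon$, and these operators generate a commutative Banach algebra. In that algebra, put

$$K^\nu_{jj'}=(WA)_{jj'}-A'_{\nu j'}\Theta_{\nu j}.$$

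The entries of $K^\nu-\mathbb I_p$ have norm at most $C\mu\tau\Upsilon\le C\sqrt{s/n}\,\log^2p$. The hypothesis on $s$ thus gives (2.1). Lemma 1, with $E_l=E$, provides operators $c(\mathbf a)$. By its proof, they are absolutely convergent power series in the $\Theta_{\nu j}$.

**Step 3: The statistic and its range.** Let $\zeta$ be as in Lemma 5, let $z$ be an independent standard complex vector, and let $b'=C_1\tau\sqrt{\log p}$ with $C_1$ large. Put

$$I(y)=\mathbf 1\{\|W(y+\zeta+\tau z)\|_\infty\le b'\},\qquad g(y,\omega)=\mathbb E_{\zeta,z}I(y)\prod_\nu g_0(\omega_\nu).$$

Then $g\in\mathcal T$ and $-\eta\le g\le1$. Define

$$T_0=\sum_{\mathbf a}c(\mathbf a)L^{\mathbf a}g,\qquad T=\operatorname{Re}T_0(y,\omega).$$

By integration by parts in $z$, each application of $\mathsf D_j$ inserts the factor $w_j^\top z/(2\tau)$ in the expectation. No other terms arise, since the factors already inserted are holomorphic in $z$. Writing $j(\nu)$ for the letter in cell $\nu$, we obtain

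$$L^{\mathbf a}g=\mathbb E_{\zeta,z}\Big[I(y)\prod_{\nu\text{ occupied}}\Big(w_{j(\nu)}^\top y\;g_0(\omega_\nu)-\frac{w_{j(\nu)}^\top z}{2\tau}\tilde g_0(\omega_\nu)\Big)\Big]\prod_{\nu\text{ unoccupied}}g_0(\omega_\nu).$$

Hence $\|L^{\mathbf a}g\|_\infty\le\mathbb E\rho^{\mathbf a}$, where $\rho_j=b'+|w_j^\top\zeta|+C\tau|w_j^\top z|$. In particular, $T_0$ is well defined.

The sum $\sum_{j\in G}|w_j^\top\zeta|$ is at most $\sqrt2$ times the maximum of $4^{|G|}$ real linear functionals of norm at most $\Lambda\sqrt{|G|}$. The same holds for $z$. Lemma 5 and the proof of Lemma 3 therefore give (2.3) with $\Gamma=C\tau/\sqrt r$. For large $C_0$, Lemma 2 yields $\|T_0-g\|_\infty\le\eta$. So $-2\eta\le T\le1+\eta$.

**Step 4: Exactness.** By (D.1), the conditional mean of $T_0(y,\omega)$ is

$$\sum_{\mathbf a}\big[c(\mathbf a)L^{\mathbf a}\mathsf P_\varsigma g\big](Ah,A'h).$$

Expand $c(\mathbf a)$ in its power series. In each term, move all multiplications by coordinates to the left. At the point $(Ah,A'h)$ they become scalars, so $L^\nu_j$ may be replaced by

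$$w_j^\top Ah-(A'h)_\nu\Theta_{\nu j}=(K^\nu h)_j.$$

The conditional mean is therefore the value at that point of $F\big(\mathbf 1,(K^\nu h)_\nu\big)\mathsf P_\varsigma g$. Under the null, $E(h)=1$ and $d>r\|h\|_0$. By Lemma 1, the operator $F(\mathbf 1,(K^\nu h)_\nu)$ is then zero. Thus $\mathbb ET=0$, whatever the value of $\sigma$.

**Step 5: Power.** On $\mathcal A'$ we have $\|h\|_1\le16\Lambda s\sqrt{\log p}$ and $\hat\sigma\le3\sigma$, so the assumed separation ensures that $P$ exists. Also $\varsigma\le1$, $\|WAh\|_\infty\le16\Lambda\sqrt{\log p}$ and $\|A'h\|_\infty\le1$. Consequently $\max_\nu|\omega_\nu|\le\tau$ with conditional probability at least $1-1/n$.

For large $C_1$, Gaussian tail bounds and Lemma 5 with $q=r$ show that $I(y)=1$ with conditional probability at least $1-\eta$. It follows that $T$ has conditional mean at least $1-3\eta$ on $\mathcal A'$. Since $T\ge-2\eta$ everywhere, $\mathbb ET\ge1-\gamma/2$. Section 3.2 gives the required p-value. □
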